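\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\def\wh{\widehat}\def\wt{\widetilde}\def\ol{\overline}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\Var{\mathop{\rm Var}\nolimits}\def\tr{\mathop{\rm tr}}
\def\trans{^{\sf T}}

\title{On the Gibbs Law of Perturbed Stochastic Gradient Descent\\ and When the Online Bootstrap Works}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online bootstrap of Fang, Xu and Yang multiplies each step of stochastic gradient descent (SGD) by a random weight, exponential in their experiments. We ask what distribution a perturbed estimate has before any limit is taken. For quantile estimation the answer is exact: for every data distribution, quantile level and constant learning rate, the stationary law is the Gibbs distribution of the check loss. No other admissible weight has this property. We prove geometric convergence with no condition on the data, a total variation approximation for decreasing learning rates that allows atoms and irregular densities, and an exact version for regression. For general convex models with a locally continuous Hessian, the corresponding Langevin equilibrium determines the centre of the averaged estimate up to $o(n^{-1/2})$. This gives a necessary and sufficient condition for consistency of the online bootstrap, and shows that it is consistent if and only if the Polyak--Juditsky central limit theorem holds.
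\end{abstract}

\noindent Keywords: Bootstrap, Exponential weights, Gibbs distribution, Quantile regression, Stochastic gradient descent, Zig-zag process

\section{Introduction}

When observations arrive in a stream, stochastic gradient descent (SGD) is often the only practical way to fit a model, and its uncertainty has to be assessed in the same pass. Fang, Xu and Yang (2017) proposed running many copies of SGD whose steps are multiplied by independent non-negative weights of mean and variance one. Their theory uses only these two moments, and their simulations use exponential weights.

The known distribution theory for these recursions is approximate and relies on smoothness. For learning rates of order $n^{-\alpha}$, Sheshukova et al.\ (2026) bound the bootstrap error by $n^{1/2-\alpha}$, up to logarithms, under a Lipschitz condition on the Hessian. Butyrin et al.\ (2026) obtain $n^{-1/2}$ for linear recursions. For constant learning rates, the stationary law of SGD is usually studied through expansions or diffusion approximations as the rate tends to zero (Mandt et al., 2017; Dieuleveut et al., 2020). For the unperturbed quantile recursion, Wei et al.\ (2025) prove a normal limit of this kind for rational quantile levels and smooth densities, and Wei et al.\ (2026) treat quantile regression and the bias of averaging. These results do not identify the law of a perturbed estimate at a given learning rate. They also give only sufficient conditions for the bootstrap to work.

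In this paper we show that the quantile recursion with exponential weights is exactly solvable. Its stationary density is proportional to $\exp\{-L(\theta)/[\tau(1-\tau)\gamma]\}$, where $L$ is the expected check loss, $\tau$ the quantile level and $\gamma$ the learning rate. This holds for every distribution of the data and characterizes the exponential weights. In general models the Langevin equilibrium is no longer exact, but we show that its mean remains accurate to $o(n^{-1/2})$ with no modulus of continuity for the Hessian. It follows that the online bootstrap is consistent precisely when averaged SGD obeys its usual central limit theorem. Mammen (1992) proved an equivalence of this type for Efron's bootstrap of linear statistics. We know of none for SGD.

Several earlier ideas are close to ours. The perturbed median recursion turns out to be the one-dimensional zig-zag process with subsampling (Bierkens et al., 2019), observed at the times when it draws an observation. Once this is noticed, the invariance in Theorem 1(i) for $\tau=1/2$ can also be deduced from their work. Yoshida et al.\ (2024) design a variant of SGD with random learning rates that approximates a related sampler. Explicit stationary laws are known for up-and-down designs (Derman, 1957) and for some random walks on an interval (Diaconis and Freedman, 1999; McKinlay and Borovkov, 2016). Zhang and Cutkosky (2024) use integration by parts against an exponential step length in optimization.

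Section 2 describes the perturbed estimates. Section 3 states the results, with examples, and Section 4 discusses their limits. The proofs are in the Appendix.

\section{The perturbed SGD estimates}

Let $Z_1,Z_2,\dots$ be i.i.d.\ copies of $Z$. Let $L:\R^p\to\R$ be a convex expected loss with minimizer $\theta_0$, normalized so that $L(\theta_0)=0$. Let $g(\theta;Z)$ be a stochastic gradient, meaning that $\E g(\theta;Z)$ is a subgradient of $L$ at $\theta$. From a non-random initial value $\wh\theta_0^*=\wh\theta_0$, the perturbed estimates are
\begin{equation}\label{sgd}
\wh\theta^*_n=\wh\theta^*_{n-1}-\gamma_nW_n\,g(\wh\theta^*_{n-1};Z_n),\qquad \ol\theta^*_n=\frac1n\sum_{i=1}^n\wh\theta^*_i .
\end{equation}
The weights $W_n$ are i.i.d.\ and independent of the data. We call them \emph{admissible} if they are non-negative with mean and variance one. Taking $W_n\equiv1$ gives the ordinary estimates $\wh\theta_n$ and $\ol\theta_n$. We write $\P^*$ for probability given the data.

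To estimate a $\tau$-quantile $\theta_0$ of a real variable $Y$, where $0<\tau<1$, the recursion is
\begin{equation}\label{quant}
\wh\theta^*_n=\wh\theta^*_{n-1}+\gamma_nW_n\{\tau-I(Y_n<\wh\theta^*_{n-1})\}.
\end{equation}
Put $F(x)=\P(Y<x)$ and $v=\tau(1-\tau)$. The excess check loss and its Gibbs density are
\begin{equation}\label{gibbs}
L(\theta)=\int_{\theta_0}^{\theta}\{F(x)-\tau\}dx,\qquad
\pi_\gamma(\theta)=\frac{e^{-L(\theta)/(v\gamma)}}{\omega_\gamma},\qquad
\omega_\gamma=\int e^{-L(x)/(v\gamma)}dx .
\end{equation}
Since $L$ grows linearly at infinity, $\pi_\gamma$ is well defined for every $F$. Its modes are exactly the $\tau$-quantiles, and $\omega_\gamma$ measures its width. We write $\pi f$ for the integral of $f$ under a law $\pi$, and define
\[
\lambda_\gamma=\frac{v\gamma^2}{9\,\omega_\gamma^2}.
\]

\section{Theoretical Results}

\subsection{The quantile setting}

Probabilities in this subsection refer to the stream and the weights jointly. Let $P_\gamma$ be the transition operator of (\ref{quant}) with learning rate $\gamma$.

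\begin{Theorem}
Let $F$, $\tau$ and $\gamma>0$ be arbitrary, and let $\gamma_n\equiv\gamma$.

(i) If $W_n\sim{\rm Exp}(1)$, then $\pi_\gamma$ is invariant for (\ref{quant}). In stationarity, $\wh\theta^*_n$ is independent of the indicator $I(Y_n<\wh\theta^*_{n-1})$, and
\begin{equation}\label{tail}
\P\{L(\wh\theta^*_n)>v\gamma t\}\le e^{-t},\qquad t\ge0 .
\end{equation}

(ii) For these weights, $\Var_{\pi_\gamma}(P_\gamma f)\le(1-\lambda_\gamma)\Var_{\pi_\gamma}(f)$ for all $f\in L^2(\pi_\gamma)$, and $\lambda_\gamma$ is optimal in this inequality up to a universal factor. For every initial value, every $n\ge1$ and every Borel set $E$,
\[
\big|\P(\wh\theta^*_n\in E)-\pi_\gamma(E)\big|^2\le\frac{(1-\lambda_\gamma)^{n-1}}{4v\gamma\,\pi_\gamma(\wh\theta_0)} .
\]

(iii) Conversely, suppose that the weights are admissible and that a density proportional to $e^{-L/T}$ is invariant for some $T>0$. Then $W_n\sim{\rm Exp}(1)$ and $T=v\gamma$.
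\end{Theorem}

Part (iii) needs invariance for only one triple $(F,\tau,\gamma)$. Poisson weights, for instance, never give an exact Gibbs law in (\ref{quant}).

We next turn to the decreasing learning rates used by Fang, Xu and Yang. The only condition is that $L$ is not too flat.

\begin{enumerate}
\item[(A).] There are $c>0$ and $r\in[2,\,2\alpha/(2\alpha-1))$ such that $L(\theta_0+u)\ge c|u|^r$ for $|u|\le1$.
\end{enumerate}

\begin{Theorem}
Let $W_n\sim{\rm Exp}(1)$ and $\gamma_n=\gamma n^{-\alpha}$ with $\alpha\in(1/2,1)$. If Assumption A holds, then
\[
\sup_E\big|\P(\wh\theta^*_n\in E)-\pi_{\gamma_n}(E)\big|=O\Big(\frac{\omega_{\gamma_n}^2}{n\gamma_n^2}\Big)=O\big(n^{\alpha(2-2/r)-1}\big)=o(1).
\]
\end{Theorem}

{\bf Example 1} (Logistic data). If $F(x)=1/(1+e^{-x})$, then in stationarity $F(\wh\theta_n^*)$ has exactly the beta distribution with parameters $1/\{\gamma(1-\tau)\}$ and $1/(\gamma\tau)$.

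{\bf Example 2} (Irregular data). If $Y$ has a density bounded away from zero near $\theta_0$, continuous or not, then $r=2$ and the error in Theorem 2 is $O(n^{\alpha-1})$. If $\P(Y<\theta_0)<\tau<\P(Y\le\theta_0)$, as is typical for counts, then $\omega_\gamma=O(\gamma)$ and the error is $O(1/n)$. In that case $(\wh\theta^*_n-\theta_0)/\gamma_n$ has an asymmetric Laplace limit, and no normal approximation is possible.

\subsection{The regression setting}

If the covariate vector is the indicator of a category, as in the power consumption example of Fang, Xu and Yang, then each step of perturbed quantile regression applies (\ref{quant}) to one coordinate. The product of the Gibbs laws of the categories is therefore invariant.

For a general design, exactness is recovered by rounding the gradient. Suppose that $\|g(\theta;Z)\|_\infty\le1$. This holds for quantile and logistic regression with covariates in $[-1,1]$. At step $n$, draw $J_n$ uniformly from $\{1,\dots,p\}$, and draw a sign $\sigma_n\in\{-1,1\}$ whose conditional mean is coordinate $J_n$ of $g(\wh\theta^*_{n-1};Z_n)$. With an independent weight $W_n\sim{\rm Exp}(1)$, set
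\begin{equation}\label{coord}
\wh\theta^*_n=\wh\theta^*_{n-1}-\gamma W_n\sigma_ne_{J_n},
\end{equation}
where $e_1,\dots,e_p$ are the coordinate vectors.

\begin{Theorem}
Suppose that $e^{-L/\gamma}$ is integrable. Let $\pi\propto e^{-L/\gamma}$, and let $C_P$ be the least constant such that $\Var_\pi(f)\le C_P\,\pi(\|\nabla f\|^2)$ for all smooth $f$. Then $\pi$ is invariant for (\ref{coord}). For any initial law $\mu_0$, the law $\mu_n$ of $\wh\theta^*_n$ satisfies
\[
\chi^2(\mu_n\,\|\,\pi)\le\Big\{1-\frac{\gamma^2}{p\,(\sqrt{2C_P}+\gamma)^2}\Big\}^n\chi^2(\mu_0\,\|\,\pi).
\]
\end{Theorem}

{\bf Example 3} (Bayesian regression). Draw each $Z_n$ uniformly from a stored sample $z_1,\dots,z_N$, and take $\gamma=1/N$. For the check loss or the logistic loss $l$, the invariant law is proportional to $\exp\{-\sum_il(\theta;z_i)\}$, provided this is integrable. This is the flat-prior posterior of Bayesian quantile regression (Yu and Moyeed, 2001) or of logistic regression. Each step uses one observation, and there is no rejection step or discretization error. The recursion is a discrete-time relative of the coordinate sampler of Wu and Robert (2020). High-accuracy sampling from single observations is also possible by rejection methods (Gopi et al., 2022), and we do not claim a better complexity.

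\subsection{Asymptotic properties}

We return to the general recursion (\ref{sgd}), with $\gamma_n=\gamma n^{-\alpha}$ and $\alpha\in(1/2,1)$. Let $V(\theta)=\E\{g(\theta;Z)g(\theta;Z)\trans\}$ and $V=V(\theta_0)$.

\begin{enumerate}
\item[(B1).] $L$ is twice continuously differentiable near $\theta_0$. Both $S=\nabla^2L(\theta_0)$ and $V$ are positive definite.
\item[(B2).] $\E\|g(\theta;Z)\|^2\le C(1+\|\theta\|^2)$, and $\E\|g(\theta;Z)-g(\theta_0;Z)\|^2\to0$ as $\theta\to\theta_0$.
\item[(B3).] Near $\theta_0$, $\E\|g(\theta;Z)\|^3$ is bounded and $\|V(\theta)-V\|\le C\|\theta-\theta_0\|$.
\end{enumerate}

For example, these hold for quantile regression if $\E\|X\|^3<\infty$, $\E XX\trans>0$, and the error is independent of $X$ with a bounded continuous density that is positive at its $\tau$-quantile $0$.

Fix a $C^2$ function $\wt L$ that equals $L$ near $\theta_0$ and satisfies $S/2\le\nabla^2\wt L\le2S$ everywhere. One choice is $\wt L=Q+\zeta((\cdot-\theta_0)/\delta)(L-Q)$, where $Q$ is the quadratic Taylor polynomial of $L$ at $\theta_0$, $\zeta$ is a smooth even cutoff and $\delta$ is small. For $s>0$, let $\theta_0+b(s)$ be the mean of the invariant law of
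\begin{equation}\label{sde}
d\xi_t=-\nabla\wt L(\xi_t)\,dt+(2sV)^{1/2}dB_t ,
\end{equation}
where $B$ is a standard Brownian motion. If $V=vI$ for a scalar $v$, this law is proportional to $e^{-\wt L/(vs)}$. In the quantile setting, $\theta_0+b(s)$ is thus the mean of $\pi_s$, up to an error $O(e^{-c/s})$.

\begin{Theorem}
Suppose that Assumptions B1--B3 hold and that the weights are admissible with $\E W_1^3<\infty$.

(i) We have
\begin{align*}
\sqrt n(\ol\theta_n-\theta_0)&=\frac1{\sqrt n}\sum_{i=1}^n\big\{b(\gamma_i/2)-S^{-1}g(\theta_0;Z_i)\big\}+o_p(1),\\
\sqrt n(\ol\theta^*_n-\theta_0)&=\frac1{\sqrt n}\sum_{i=1}^n\big\{b(\gamma_i)-W_iS^{-1}g(\theta_0;Z_i)\big\}+o_p(1).
\end{align*}

(ii) The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\sup_{x\in\R^p}\big|\P^*\{\sqrt n(\ol\theta^*_n-\ol\theta_n)\le x\}-\P\{\sqrt n(\ol\theta_n-\theta_0)\le x\}\big|\to0$ in probability;
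\item[(b)] $\sqrt n(\ol\theta_n-\theta_0)\Rightarrow\mathcal N(0,S^{-1}VS^{-1})$;
\item[(c)] $\sum_{i=1}^nb(\gamma_i)=o(\sqrt n)$.
\end{enumerate}
\end{Theorem}

In particular, consistency does not depend on which of these weights are used, and (c) does not depend on the choice of $\wt L$. If $L$ is locally symmetric about $\theta_0$, we can take $b\equiv0$, and all three statements hold however rough the continuous Hessian is.

{\bf Example 4} (A continuous density is not enough). In the quantile setting, suppose that
\[
F(\theta_0+u)-\tau=f_0u+c|u|^{1+\varrho}\quad\mbox{near }u=0,
\]
with $f_0>0$, $c\ne0$ and $0<\varrho\le1$. Under the invariant law of (\ref{sde}), $\wt L'(\xi)$ has mean zero, and the density of $(\xi-\theta_0)/\sqrt s$ converges to that of $\mathcal N(0,v/f_0)$ under a Gaussian envelope. Hence, with $G$ standard normal,
\[
b(s)\sim-(c/f_0)\,\E|G|^{1+\varrho}\,(vs/f_0)^{(1+\varrho)/2}\qquad(s\to0).
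\]
The online bootstrap is therefore consistent if and only if $\alpha(1+\varrho)>1$. This is the sufficient condition of Polyak and Juditsky (1992) for (b). Otherwise the bias matters, and the bootstrap reproduces only the fraction $2^{(1+\varrho)/2}-1$ of it. If $|u|^{1+\varrho}$ is replaced by $|u|/\log(1/|u|)$, then $|b(s)|\asymp\sqrt s/\log(1/s)$ and consistency fails for every $\alpha\in(1/2,1)$. The density is still continuous and positive near $\theta_0$, so Efron's bootstrap of the sample quantile is consistent (Bickel and Freedman, 1981).

The same computation applies to $g(\theta;Z)=\wt L'(\theta)+Z$ with normal $Z$, which satisfies Assumptions A1--A4 of Fang, Xu and Yang (2017). Their Lemma 1 and Theorem 1 therefore need an additional hypothesis, and under B1--B3 the weakest one is (c). It was already known that curvature biases the average (Belomestny et al., 2026) and can destroy its efficiency when the Hessian is merely continuous (Li, 2024). The exact centring and the equivalence are what Theorem 4 adds.

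\section{Discussion}

Admissible weights double the temperature of SGD. For quantiles with exponential weights the resulting Gibbs description is exact. In general it shows that the bootstrap estimates the bias $b(\gamma/2)$ by $b(\gamma)-b(\gamma/2)$. For $\alpha\in(1/2,1)$, Theorem 4 says that this estimate is accurate enough only when the bias is already negligible.

Theorems 1 and 2 describe one perturbed estimate, averaged over the stream. Replicates that share a stream are dependent, and we have no exact formula for their joint law. We also do not know the exact consistency condition when $L$ has no positive definite Hessian at $\theta_0$, although Theorem 2 identifies the law of the iterates in many such cases.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We take $\theta_0=0$ throughout. The positive constants $c$ and $C$ may change from line to line, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

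Theorems 1--3 rest on one lemma. Let $a_+,a_->0$, put $\tau_\pm=a_\mp/(a_++a_-)$, and let $q_\pm\ge0$ be measurable functions on $\R$ with $q_++q_-=1$. With $W\sim{\rm Exp}(1)$, define
\[
A_\pm f(x)=\E f(x\pm a_\pm W),\qquad Pf=q_+A_+f+q_-A_-f .
\]

\begin{Lemma}
Let $\pi$ be a probability density such that $\log\pi$ is Lipschitz with derivative $q_+/a_--q_-/a_+$ almost everywhere. For bounded measurable $f$, the functions $u_\pm=A_\pm f$ are bounded and Lipschitz, $f=u_\pm\mp a_\pm u_\pm'$ almost everywhere, and
\begin{align}
\pi(q_\pm A_\pm f)&=\tau_\pm\,\pi f,\label{inv}\\
\|Pf\|_\pi^2&\le\|f\|_\pi^2-\sum_\pm\tau_\pm a_\pm^2\|u_\pm'\|_\pi^2 .\label{energy}
\end{align}
\end{Lemma}

\noindent{\bf Proof of Lemma 1:}\\
We treat the sign $+$; the other is symmetric. The first claims follow by differentiating $u_+(x)=a_+^{-1}\int_x^\infty f(y)e^{-(y-x)/a_+}dy$. The hypothesis gives $q_+\pi=\tau_+(\pi+a_+\pi')$. Also $\pi$ is bounded, since $\pi'$ is integrable. Hence
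\[
\int_{-\infty}^yq_+(x)\pi(x)\frac{e^{-(y-x)/a_+}}{a_+}dx=\tau_+e^{-y/a_+}\int_{-\infty}^y\{\pi(x)e^{x/a_+}\}'dx=\tau_+\pi(y),
\]
and (\ref{inv}) follows by Fubini's theorem.

Integration by parts gives $A_+(w-a_+w')=w$ for bounded Lipschitz $w$. For $w=u_+^2$ we have $w-a_+w'=f^2-a_+^2(u_+')^2$. So, by (\ref{inv}),
\[
\pi(q_+u_+^2)=\tau_+\big(\|f\|_\pi^2-a_+^2\|u_+'\|_\pi^2\big).
\]
Adding the two signs and using $(Pf)^2\le q_+u_+^2+q_-u_-^2$ proves (\ref{energy}). $\Box$

\medskip
\noindent{\bf Proof of Theorem 1:}\\
(i). Write $\pi,\omega,P$ for $\pi_\gamma,\omega_\gamma,P_\gamma$. Lemma 1 applies with $a_+=\gamma\tau$, $a_-=\gamma(1-\tau)$ and $q_-=F$, because $(1-F)/a_--F/a_+=(\tau-F)/(v\gamma)$. Identity (\ref{inv}) says that, from an initial state with law $\pi$, the new state has law $\pi$ conditionally on either direction of the step. This gives invariance and independence.

By convexity, the length $\ell(y)$ of the interval $\{L\le y\}$ is concave in $y\ge0$, so $\ell'$ is non-increasing. Therefore
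\[
\omega\,\pi(L>v\gamma t)=e^{-t}\int_0^\infty\ell'(y+v\gamma t)e^{-y/(v\gamma)}dy\le e^{-t}\int_0^\infty\ell'(y)e^{-y/(v\gamma)}dy\le e^{-t}\omega .
\]

(ii). For $x,y\ge0$, convexity gives $L(x+y)\ge L(x)+L(y)$, and so $\pi([x,\infty))\le\omega\pi(x)$. If $w$ is bounded and Lipschitz with $w(0)=0$, then
\[
\int_0^\infty w^2d\pi=\int_0^\infty2w(x)w'(x)\,\pi([x,\infty))\,dx\le2\omega\int_0^\infty|ww'|\,d\pi .
\]
The same holds on the negative half-line, so $\|w\|_\pi\le2\omega\|w'\|_\pi$. Since $-\tau\le L'\le1-\tau$, we also have $\omega\ge a_++a_-$. Taking $w=u_\pm-u_\pm(0)$ and using $f=u_\pm\mp a_\pm u_\pm'$ gives
\[
\Var_\pi(f)^{1/2}\le(2\omega+a_\pm)\|u_\pm'\|_\pi\le3\omega\|u'_\pm\|_\pi .
\]
As $\sum_\pm\tau_\pm a_\pm^2=v\gamma^2$, inequality (\ref{energy}) yields the contraction for bounded $f$. It extends to $L^2(\pi)$ by density.

For optimality take $f(x)=x$. Then $\Var_\pi(f)-\Var_\pi(Pf)$ is the mean conditional variance of a step, which is at most $2\sum_\pm\tau_\pm a_\pm^2=2v\gamma^2$. A density bounded by $1/\omega$ has variance at least $\omega^2/12$. So $\lambda_\gamma$ cannot be replaced by a number larger than $24v\gamma^2/\omega^2$.

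For $y>x$, the transition density from $x$ to $y$ is at most $a_+^{-1}e^{-(y-x)/a_+}$, while $\pi(y)\ge\pi(x)e^{-(y-x)/a_+}$. The case $y<x$ is similar, and $a_\pm\ge v\gamma$. Thus the transition density is at most $\pi(y)/\{v\gamma\pi(x)\}$, and Jensen's inequality gives
\begin{equation}\label{point}
|Pf(x)-\pi f|^2\le\frac{\Var_\pi(f)}{v\gamma\,\pi(x)} .
\end{equation}
The last claim of (ii) follows by taking $f=P^{n-1}I_E$.

(iii). Let $\pi\propto e^{-L/T}$. Then $(1-F)\pi=(1-\tau)\pi+T\pi'$ and $F\pi=\tau\pi-T\pi'$ almost everywhere. Let $K_\pm$ be the law of $\pm a_\pm W_1$. Invariance says that $\pi*M=\pi$, where
\[
M=(1-\tau)K_++TK_+'+\tau K_--TK_-'
\]
and derivatives are in the sense of distributions. Since $\pi$ has exponential tails, its Fourier transform is analytic and has only isolated zeros. The transform of $M$ is continuous, so it equals one everywhere, and $M$ is the point mass at zero.

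On $(0,\infty)$ this means that $(1-\tau)K_++TK_+'=0$. Hence, conditionally on being positive, $W_1$ is exponential with mean $\mu=T/(v\gamma)$. It follows that $\E W_1^2=2\mu\,\E W_1$. Admissibility forces $\mu=1$, and then $\P(W_1>0)=1$. $\Box$

\medskip
\noindent{\bf Proof of Theorem 2:}\\
Write $\pi_k,\omega_k,\lambda_k,P_k$ for the quantities at learning rate $\gamma_k$. The width $\omega_\gamma$ is non-decreasing in $\gamma$. The ratio $\omega_\gamma/\gamma$ is non-increasing, because $L(tx)\ge tL(x)$ for $t\ge1$. Hence $\lambda_k\ge\lambda_n$ for $k\le n$.

By Assumption A and convexity, $L(x)\ge c\min(|x|^r,|x|)$. So $\omega_n=O(\gamma_n^{1/r})$ and $n\lambda_n\ge cn^\eta$, where $\eta=1-\alpha(2-2/r)>0$. We must prove the bound $C/(n\lambda_n)$. As $\lambda_n\le1$, terms smaller than every power of $1/n$ can be ignored, and we call them negligible. Let $n$ be large, and put $m=\lceil n/2\rceil$, $m'=\lfloor3n/4\rfloor$ and $R=\log^2n$.

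\emph{Step 1.} We track variances along the changing equilibria, as in the analysis of simulated annealing by Holley and Stroock (1988). Let $f_n=I_E$, $f_{k-1}=P_kf_k$ and $v_k=\Var_{\pi_k}(f_k)$. For $m<k\le n$, put $\delta=\gamma_{k-1}/\gamma_k-1\le C/n$ and $U=L/(v\gamma_{k-1})$. Then
\[
\frac{\pi_k}{\pi_{k-1}}=\frac{e^{-\delta U}}{\pi_{k-1}(e^{-\delta U})}\ge e^{-\delta U}.
\]
By (\ref{tail}), $U$ is stochastically smaller than ${\rm Exp}(1)$ under $\pi_{k-1}$. Splitting according to whether $U\le R$, and using Theorem 1(ii), we obtain
\[
v_{k-1}\le\pi_{k-1}\{(f_{k-1}-\pi_kf_{k-1})^2\}\le e^{\delta R}(1-\lambda_k)v_k+e^{-R}\le(1-\lambda_n/2)v_k+e^{-R}.
\]
The last inequality holds because $\delta R=o(\lambda_n)$. Thus
\begin{equation}\label{vk}
v_k\le e^{-\lambda_n(n-k)/2}+ne^{-R},\qquad m\le k\le n .
\end{equation}
Under $\pi_{k-1}$, the ratio $\pi_k/\pi_{k-1}$ has standard deviation at most $\sqrt2\,\delta(1+\delta)$. Since $\pi_kf_k=\pi_kf_{k-1}$, the Cauchy--Schwarz inequality gives $|\pi_kf_k-\pi_{k-1}f_{k-1}|\le C\sqrt{v_{k-1}}/n$. Summing with (\ref{vk}),
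\[
|\pi_kf_k-\pi_n(E)|\le C/(n\lambda_n),\qquad m\le k\le n .
\]

\emph{Step 2.} Suppose that $m\le k\le m'$ and $L(x)\le2\gamma_m$. Then $\pi_{k+1}(x)\ge c$, and $v_{k+1}$ is negligible by (\ref{vk}). By (\ref{point}) and Step 1,
\[
|f_k(x)-\pi_n(E)|\le C/(n\lambda_n).
\]
The sequence $f_k(\wh\theta^*_k)$ is a martingale with values in $[0,1]$ and mean $\P(\wh\theta_n^*\in E)$. By optional stopping, it remains to show that the chain visits $\{L\le2\gamma_m\}$ between times $m$ and $m'$, except with negligible probability.

\emph{Step 3.} Let $t=1/(2\gamma_1)$, and let $\Delta$ be the $k$th step, taken from $x$. Taylor's formula gives
\[
\cosh\{t(x+\Delta)\}\le\big(1+t^2\Delta^2e^{t|\Delta|}\big)\cosh(tx)+t\Delta\sinh(tx).
\]
The last term has non-positive mean, and $|\Delta|\le\gamma_kW_k$. Since $\sum\gamma_k^2<\infty$, we get $\sup_k\E\cosh(t\wh\theta^*_k)<\infty$. Hence $\P(\max_{k\le n}|\wh\theta^*_k|>R)$ is negligible.

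On $D=\{x:|x|\le R,\ L(x)>2\gamma_m\}$ we have $|x|>2\gamma_m$ and $L(x)\ge c\gamma_m^{1-2/r}x^2/R$. For $|x|\le1$ the latter follows from $L=L^{1-2/r}L^{2/r}$, and for $|x|>1$ from $L(x)\ge c|x|$. Since $x\{F(x)-\tau\}\ge L(x)$, for $x\in D$ and $m\le k<m'$,
\[
\E\{(\wh\theta^*_{k+1})^2\mid\wh\theta^*_k=x\}\le x^2-2\gamma_{k+1}L(x)+2\gamma_{k+1}^2\le\big(1-c\gamma_n^{2-2/r}/R\big)x^2 .
\]
So the probability of staying in $D$ from time $m$ to time $m'$ is at most $R^2e^{-cn^\eta/R}/(4\gamma_m^2)$, which is negligible. $\Box$

\medskip
\noindent{\bf Proof of Theorem 3:}\\
The transition operator is $P=p^{-1}\sum_jP^{(j)}$, where $P^{(j)}$ moves coordinate $j$. On each line parallel to $e_j$, Lemma 1 applies to the conditional law of $\pi$, with $a_\pm=\gamma$ and $q_\pm=(1\mp\partial_jL)/2$. This proves invariance. Let $f$ be bounded, and let $u_{j\pm}$ be the functions of Lemma 1 in direction $j$. By (\ref{energy}) and convexity of the square,
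\[
\|Pf\|_\pi^2\le\|f\|^2_\pi-\frac{\gamma^2}{p}\mathcal E,\qquad\mbox{where}\quad\mathcal E=\frac12\sum_{j,\pm}\|\partial_ju_{j\pm}\|_\pi^2 .
\]
On mean-zero functions $P$ and its adjoint have the same norm, so it suffices to prove
\begin{equation}\label{dual}
\Var_\pi(f)\le(\sqrt{2C_P}+\gamma)^2\,\mathcal E .
\end{equation}

We may assume that $L$ is smooth. Indeed, mollification preserves convexity and the bounds $|\partial_jL|\le1$, and it changes $\pi$ by a factor tending uniformly to one. The functions $u_{j\pm}$ do not depend on $L$, so (\ref{dual}) passes to the limit.

Put $\partial_j^*=-\partial_j+\partial_jL/\gamma$ and $\mathcal G=\sum_j\partial_j^*\partial_j$. We use the duality method of Cordero-Erausquin et al.\ (2004), including their lemma that $\{\mathcal G\phi:\phi\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\pi)$. For $\phi\in C_c^\infty$, Bochner's identity and convexity give
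\[
\|\mathcal G\phi\|_\pi^2=\sum_{j,k}\|\partial_j\partial_k\phi\|_\pi^2+\gamma^{-1}\pi(\nabla\phi\trans\nabla^2L\,\nabla\phi)\ge\sum_j\|\partial_j^2\phi\|_\pi^2 .
\]
Also $\|\nabla\phi\|_\pi^2=\langle\phi-\pi\phi,\mathcal G\phi\rangle_\pi$, whence $\|\nabla\phi\|_\pi\le\sqrt{C_P}\|\mathcal G\phi\|_\pi$. Substituting $f=u_{j\pm}\mp\gamma\partial_ju_{j\pm}$ in the $j$th term, integrating by parts and averaging over the signs,
\[
\langle f,\mathcal G\phi\rangle_\pi=\frac12\sum_{j,\pm}\big\langle\partial_ju_{j\pm},\,(1\mp\partial_jL)\partial_j\phi\pm\gamma\partial_j^2\phi\big\rangle_\pi .
\]
Since $\frac12\sum_\pm(1\mp\partial_jL)^2\le2$, the right side is at most $\sqrt{\mathcal E}(\sqrt{2C_P}+\gamma)\|\mathcal G\phi\|_\pi$. Letting $\mathcal G\phi\to f-\pi f$ proves (\ref{dual}). $\Box$

\medskip
\noindent{\bf Proof of Theorem 4:}\\
(i). We treat both recursions at once. Let $x_i$ be the iterates of (\ref{sgd}), with either admissible weights or $W_i\equiv1$. Put $s_i=\gamma_i\E W_1^2/2$, and let $\E_{i-1}$ denote expectation given the data and weights up to time $i-1$. We use the Poisson equation of the diffusion, a device familiar from the analysis of Euler schemes (Lamberton and Pag\`es, 2002; Mattingly et al., 2010).

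\emph{Step 1: the size of the iterates.} By convexity and B2,
\[
\E_{i-1}\|x_i\|^2\le(1+C\gamma_i^2)\|x_{i-1}\|^2-2\gamma_iL(x_{i-1})+C\gamma_i^2 .
\]
By B1 and convexity, $L(x)\ge c\min(\|x\|^2,\|x\|)$. The Robbins--Siegmund theorem therefore gives $x_i\to0$ almost surely. For fixed $N$, the numbers $y_i=\E\{\|x_i\|^2I(\max_{N\le j\le i}\|x_j\|\le1)\}$ satisfy $y_i\le(1-c\gamma_i)y_{i-1}+C\gamma_i^2$ for large $i$. Since $\alpha<1$, induction gives $y_i=O(\gamma_i)$. With $\Omega_N=\{\sup_{j\ge N}\|x_j\|\le1\}$, we conclude that
\begin{equation}\label{mom}
\P(\Omega_N)\to1,\qquad\E(\|x_i\|^2I_{\Omega_N})\le C_N\gamma_i\quad\mbox{for all }i\ge1 .
\end{equation}

\emph{Step 2: the Poisson equation.} Let $\xi_t^{s,x}$ solve (\ref{sde}) from $x$, with the same Brownian motion for all $s\ge0$ and $x$. Strong convexity of $\wt L$ and It\^o's formula give
\[
\|\xi_t^{s,x}-\xi_t^{s,x'}\|\le e^{-ct}\|x-x'\|,\qquad\E\|\xi_t^{s,x}-\xi_t^{s',x}\|^2\le C(\sqrt s-\sqrt{s'})^2 .
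\]
Note that $\xi_t^{0,0}=0$. Hence there is a unique invariant law, its second moment is at most $Cs$, and, with $b(0)=0$,
\begin{equation}\label{bs}
\|b(s)-b(s')\|\le C|\sqrt s-\sqrt{s'}|,\qquad\|\E\xi_t^{s,x}-b(s)\|\le Ce^{-ct}(\|x\|+\sqrt s).
\end{equation}
Define $h_s(x)=\int_0^\infty\{\E\xi_t^{s,x}-b(s)\}dt$. Then
\begin{equation}\label{hs}
\|h_s(x)\|\le C(\|x\|+\sqrt s),\qquad\|h_{s_i}(x)-h_{s_{i+1}}(x)\|\le C(\|x\|+\sqrt{\gamma_i})\frac{\log(i+1)}i .
\end{equation}
For the second bound, split the integral at $t=c^{-1}\log(i+1)$. Before that time the integrands differ by at most $C\sqrt{\gamma_i}/i$, and after it we use the exponential bound in (\ref{bs}).

The Jacobian $J_t$ of $x\mapsto\xi_t^{s,x}$ solves $\dot J_t=-\nabla^2\wt L(\xi_t^{s,x})J_t$ and has norm at most $e^{-ct}$. So $\nabla h_s(x)=\int_0^\infty\E J_t\,dt$, and dominated convergence gives
\begin{equation}\label{grad}
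\|\nabla h_s(x)\|\le C,\qquad\nabla h_s(x)\to S^{-1}\quad\mbox{as }(s,x)\to(0,0).
\end{equation}

Fix $\beta\in(1/\alpha-1,1)$, and consider, coordinate by coordinate, the equation
\begin{equation}\label{poisson}
s\tr(V\nabla^2h)-\nabla\wt L\cdot\nabla h=b(s)-x .
\end{equation}
We use two facts about strictly elliptic equations on a ball with $C^\beta$ coefficients and right side, and no zeroth-order term (Gilbarg and Trudinger, 2001, Theorem 6.13 and Corollary 6.3). First, the Dirichlet problem with continuous boundary values has a solution that is $C^{2,\beta}$ in the interior. Second, the $C^{2,\beta}$ norm of a solution on the concentric ball of half the radius is at most a constant times the sum of its supremum and the $C^\beta$ norm of the right side. The constant depends only on the dimension, $\beta$, the radius, the ellipticity and the $C^\beta$ norms of the coefficients.

By the Markov property, $h_s(\xi_t)+\int_0^t\{\xi_u-b(s)\}du$ is a martingale. Stopping it on exit from a ball, and applying It\^o's formula to the Dirichlet solution with boundary values $h_s$, shows that the two functions agree. So $h_s$ is a classical solution of (\ref{poisson}).

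Now fix $x$, put $\ell=s/(\|x\|+\sqrt s)\le\sqrt s$, and let $w(z)=\{h_s(x+\ell z)-h_s(x)\}/\ell$. On the unit ball, $w$ is bounded by (\ref{grad}) and satisfies
\[
\tr(V\nabla^2w)-\frac\ell s\nabla\wt L(x+\ell z)\cdot\nabla w=\frac\ell s\{b(s)-x-\ell z\}.
\]
The coefficients and the right side are bounded and Lipschitz there, uniformly in $(s,x)$. Thus $w$ is uniformly bounded in $C^{2,\beta}$ on the ball of radius $1/2$. This gives $\|\nabla^2h_s(x)\|\le C/\ell$ and
\begin{equation}\label{taylor}
\big\|h_s(x+\Delta)-h_s(x)-\nabla h_s(x)\Delta-\tfrac12\nabla^2h_s(x)[\Delta,\Delta]\big\|\le C\ell^{-1-\beta}\|\Delta\|^{2+\beta}
\end{equation}
for $\|\Delta\|\le\ell/2$. For larger $\Delta$ the left side is at most $C\|\Delta\|+C\|\Delta\|^2/\ell$, so (\ref{taylor}) holds for all $\Delta$.

\emph{Step 3: summation.} Let $D_i=\{h_{s_i}(x_i)-h_{s_i}(x_{i-1})\}/\gamma_i$. Summation by parts, (\ref{hs}) and (\ref{mom}) give
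\begin{equation}\label{D1}
\sum_{i=1}^nD_i=O_p\Big(\gamma_n^{-1/2}+\sum_{i=1}^n\frac{\log(i+1)}{i\sqrt{\gamma_i}}\Big)=O_p(n^{\alpha/2}\log n)=o_p(\sqrt n).
\end{equation}

Almost surely, for all large $i$, $x_{i-1}$ lies in the neighborhood where $L=\wt L$ and B3 holds. There the step $\Delta_i=x_i-x_{i-1}$ satisfies
\[
\E_{i-1}\Delta_i=-\gamma_i\nabla\wt L(x_{i-1}),\quad\E_{i-1}\Delta_i\Delta_i\trans=2\gamma_is_iV(x_{i-1}),\quad\E_{i-1}\|\Delta_i\|^{2+\beta}\le C\gamma_i^{2+\beta}.
\]
We apply (\ref{taylor}) and (\ref{poisson}). Replacing $V(x_{i-1})$ by $V$ costs at most $C\|x_{i-1}\|(\|x_{i-1}\|+\sqrt{\gamma_i})$, so
\[
\|\E_{i-1}D_i-b(s_i)+x_{i-1}\|\le C(\|x_{i-1}\|+\sqrt{\gamma_i})^{1+\beta}.
\]
The finitely many other terms contribute $O_p(1)$. Since $\alpha(1+\beta)>1$, (\ref{mom}) yields
\begin{equation}\label{D2}
\sum_{i=1}^n\E_{i-1}D_i=\sum_{i=1}^n\{b(s_i)-x_{i-1}\}+o_p(\sqrt n).
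\end{equation}

Finally, $D_i=-H_iW_ig(x_{i-1};Z_i)$, where $H_i=\int_0^1\nabla h_{s_i}(x_{i-1}+t\Delta_i)dt$. By (\ref{grad}), $H_i$ is bounded and tends to $S^{-1}$ in conditional probability. By B2 and dominated convergence, $\E_{i-1}\|D_i+W_iS^{-1}g(0;Z_i)\|^2\to0$ almost surely. A martingale whose predictable variation is $o_p(n)$ is $o_p(\sqrt n)$, and $\E g(0;Z)=0$. Therefore
\begin{equation}\label{D3}
\sum_{i=1}^n(D_i-\E_{i-1}D_i)=-\sum_{i=1}^nW_iS^{-1}g(0;Z_i)+o_p(\sqrt n).
\end{equation}
Combining (\ref{D1})--(\ref{D3}) with $x_n-x_0=O_p(1)$ proves (i).

(ii). Put $d_n=n^{-1/2}\sum_{i\le n}b(\gamma_i/2)$ and $d_n^*=n^{-1/2}\sum_{i\le n}b(\gamma_i)$. By (i), $\sqrt n\,\ol\theta_n-d_n$ converges in law to $\mathcal N(0,S^{-1}VS^{-1})$. Also
\[
\sqrt n(\ol\theta^*_n-\ol\theta_n)-(d_n^*-d_n)=-n^{-1/2}\sum_{i\le n}(W_i-1)S^{-1}g(0;Z_i)+o_p(1).
\]
By the conditional multiplier central limit theorem (van der Vaart and Wellner, 1996, Lemma 2.9.5), the law of this variable given the data has the same limit, in probability. The limit is non-degenerate, so the distribution functions converge uniformly. Hence (a), (b) and (c) are equivalent, respectively, to
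\[
d_n^*-2d_n\to0,\qquad d_n\to0,\qquad d_n^*\to0 .
\]

Let $M(t)=\int_1^tb(\gamma u^{-\alpha})du$ and $K=2^{1/\alpha}$. By (\ref{bs}) the integrand has bounded variation on $[1,\infty)$. Since $\gamma_i/2=\gamma(Ki)^{-\alpha}$, for real $t\ge1$ we have
\[
\sum_{i\le t}b(\gamma_i)=M(t)+O(1),\qquad\sum_{i\le t}b(\gamma_i/2)=M(Kt)/K+O(1).
\]
Put $\rho(t)=M(t)/\sqrt t$. Then (b) and (c) are each equivalent to $\rho(t)\to0$, and together they imply (a). Conversely, (a) says that
\[
\rho(Kt)=\tfrac12\sqrt K\,\rho(t)+o(1)\qquad(t\to\infty).
\]
The finite numbers $\rho_j=\sup\{\|\rho(t)\|:K^j\le t\le K^{j+1}\}$ then satisfy $\rho_{j+1}\le\frac12\sqrt K\rho_j+o(1)$. Because $\alpha>1/2$, we have $\sqrt K<2$, and so $\rho_j\to0$. $\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
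\item Bickel, P. and Freedman, D. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9.
\item Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47.
\item Butyrin, B., Moulines, E., Naumov, A. and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442.
\item Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214.
\item Derman, C. (1957). Non-parametric up-and-down experimentation. \emph{Ann. Math. Statist.} 28.
\item Diaconis, P. and Freedman, D. (1999). Iterated random functions. \emph{SIAM Rev.} 41.
\item Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48.
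\item Fang, Y., Xu, J. and Yang, L. (2017). On scalable inference with stochastic gradient descent. arXiv:1707.00192.
\item Gilbarg, D. and Trudinger, N. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.
\item Gopi, S., Lee, Y. T. and Liu, D. (2022). Private convex optimization via exponential mechanism. \emph{COLT}.
\item Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.} 115.
\item Lamberton, D. and Pag\`es, G. (2002). Recursive computation of the invariant distribution of a diffusion. \emph{Bernoulli} 8.
\item Li, C. J. (2024). Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. arXiv preprint.
\item Mammen, E. (1992). \emph{When Does Bootstrap Work?} Springer.
\item Mandt, S., Hoffman, M. and Blei, D. (2017). Stochastic gradient descent as approximate Bayesian inference. \emph{J. Mach. Learn. Res.} 18.
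\item Mattingly, J., Stuart, A. and Tretyakov, M. (2010). Convergence of numerical time-averaging and stationary measures via Poisson equations. \emph{SIAM J. Numer. Anal.} 48.
\item McKinlay, S. and Borovkov, K. (2016). On explicit form of the stationary distributions for a class of bounded Markov chains. \emph{J. Appl. Probab.} 53.
\item Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30.
\item Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2026). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. \emph{AISTATS}; arXiv:2502.06719.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wei, Z., Li, J., Chen, L. and Wu, W. B. (2025). Central limit theorems for stochastic gradient descent quantile estimators. arXiv:2503.02178.
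\item Wei, Z., Li, J., Wang, L. and Wu, W. B. (2026). Finite-sample distribution theory and efficient large-scale inference for online quantile regression. arXiv:2610.05869.
\item Wu, C. and Robert, C. (2020). Coordinate sampler: a non-reversible Gibbs-like MCMC sampler. \emph{Stat. Comput.} 30.
\item Yoshida, N., Nakakita, S. and Imaizumi, M. (2024). Effect of random learning rate: theoretical analysis of SGD dynamics in non-convex optimization via stationary distribution. arXiv:2406.16032.
\item Yu, K. and Moyeed, R. (2001). Bayesian quantile regression. \emph{Statist. Probab. Lett.} 54.
\item Zhang, Q. and Cutkosky, A. (2024). Random scaling and momentum for non-smooth non-convex optimization. \emph{ICML}.
\end{list}

\end{document}
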